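# Eliciting User Preferences for Multi-Objective Decision Making in Few Rounds: The Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Shao et al. (2023) showed that logarithmically many policy comparisons suffice to find a near-optimal personalized policy in a known Markov decision process with $k$ objectives. Their comparisons come from binary searches and are therefore sequential. We determine how far this interaction can be reduced. For every fixed $k$ and $r$, the best worst-case loss attainable with $r$ rounds of $N$ comparisons is $N^{-\gamma(k,r)+o(1)}$, where $\gamma(k,r)$ is the value of an explicit piecewise linear program. For a single questionnaire the exponent is $2$ with two objectives, $4/3$ with three, and $1$ with four or more. In general it lies within $1$ of $rk/(k-1)$, and it exceeds the exponent $r$ of parallel search if and only if $k\le 2r+1$. The lower bound holds for randomized algorithms, one-state MDPs and every feedback precision. A deterministic algorithm matches it when the feedback is sufficiently precise.

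## 1 Introduction

A service that personalizes its decisions can often reach a user only a few times. A pension fund may send one questionnaire about risk and return, and perhaps one follow-up. Each questionnaire can be long, but all of its questions must be written before any is answered.

Shao et al. (2023) model personalization by a known Markov decision process (MDP) with $k$ objectives and a user who weights them linearly. The user compares two policies and notices any difference in value larger than $\epsilon$. For fixed $k$, their algorithm reaches suboptimality $O(\epsilon^{1/3})$ with $O(\log(1/\epsilon))$ comparisons, and it needs about as many rounds of interaction. We study their model when only $r$ rounds of $N$ comparisons are available.

**Two baselines.** Replacing their binary searches by $N$-ary searches locates the preference vector to accuracy about $N^{-r}$, which gives loss $O(N^{-r})$. But the goal is a good policy, and this may need less information. A list of $O(\eta^{-(k-1)/2})$ policies serves every user with loss $\eta$, and that size is optimal (Dudley, 1974; Bronshtein and Ivanov, 1975). A round has $O(N^{k-1})$ possible outcomes, so counting only gives the lower bound $\Omega(N^{-2r})$. We know of no earlier result that narrows this quadratic gap for $k\ge3$.

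Two questions guide the paper:

*(1) What loss is unavoidable with $r$ rounds of $N$ comparisons?*

*(2) When does it help to aim the questions at the decision instead of the preference vector?*

**Contributions.** Section 2 defines an exponent $\gamma(k,r)$. Section 3 constructs MDPs on which every algorithm has loss at least $N^{-\gamma(k,r)-o(1)}$, and Section 4 gives a matching algorithm. This answers (1) for all fixed $k$ and $r$. The first values are:

| $\gamma(k,r)$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ | $k\ge6$ |
|---|---|---|---|---|---|
| $r=1$ | $2$ | $4/3$ | $1$ | $1$ | $1$ |
| $r=2$ | $4$ | $25/9$ | $9/4$ | $17/8$ | $2$ |

The counting bound is tight only for $k=2$. Parallel search can be beaten by a power of $N$ exactly when $k\le 2r+1$, which answers (2).

**Related Work.** Later work on eliciting linear utilities bounds the total number of adaptive comparisons (Ge et al., 2024; Zilberstein et al., 2026). Limited adaptivity has been studied for selection among unstructured items (Valiant, 1975; Agarwal et al., 2017). Appendix A discusses these works and credits the tools we use.

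## 2 Problem Setup

**Sequential decision model.** The agent knows a finite MDP with a finite horizon and rewards in $[0,1]^k$, where $k\ge2$. The expected total reward of a policy $\pi$ is $V^\pi\in\mathbb R^k_+$, and a "do nothing" policy has value $0$. Policies may depend on time and may be lotteries over other policies. The values thus form a polytope, the convex hull of the values of deterministic policies.

**Linear preferences.** A user has an unknown vector $w^*\in\mathbb R^k_+$. Assume that $v^*=\max_\pi\langle w^*,V^\pi\rangle$ is positive. The *loss* of $\pi$ is $1-\langle w^*,V^\pi\rangle/v^*$.

**Comparative feedback.** Shown $\pi$ and $\pi'$, the user names the better one if $|\langle w^*,V^\pi-V^{\pi'}\rangle|>\epsilon$, and otherwise says "indistinguishable". Only values matter, so our results apply equally to the explicit and the weighted trajectory set representations of Shao et al. An *$(r,N)$-algorithm* asks $r$ batches of at most $N$ comparisons and then outputs a policy. A batch may depend on the answers to earlier batches.

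**The exponent.** Let $n=k-1$. A *profile* is a vector $a\in\mathbb R^n$ with $0\le a_1\le\dots\le a_n\le a_1+1$. A step $a\to b$ between profiles is *admissible* if $b_i\ge a_i$ for all $i$ and

$$m(u):=\sum_{i=1}^n\min\Big\{b_i-a_i,\ \frac{(u-a_i)_+}{2}\Big\}\ \ge\ u-b_1\qquad\text{for all }u\le b_1+1.\tag{1}$$

Define

$$\gamma(k,r)=r+\min\big\{a^{(r)}_1:\ 0=a^{(0)}\to a^{(1)}\to\dots\to a^{(r)}\text{ admissible}\big\}.$$

**Proposition 1.** *The minimum is attained and is rational. Moreover:*

1. *We have*
$$\frac{kr}{k-1}-\Big(\frac{k-2}{k-1}\Big)^2(1-k^{-r})\ \le\ \gamma(k,r)\ \le\ \frac{kr}{k-1}.$$
2. *The left inequality is an equality for $k\le4$.*
3. *$\gamma(k,r)=r$ if and only if $k\ge2r+2$.*
4. *$\gamma(5,2)=17/8$.*

**Technical Challenges.** After normalization, a user is a point of $\mathbb R^n$, a policy is an affine function, and a comparison is a hyperplane cut. The optimal value is a convex function $f$. The agent must confine the user to a region where $f$ is nearly affine. A hard instance therefore needs many sharp corners that no small set of hyperplanes can reach. Convexity limits their number, because different corners use up different slopes.

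Condition (1) expresses this tension. Informally, suppose the slopes vary by $N^{-a_i}$ in direction $i$. Splitting them into $N^{b_i-a_i}$ groups leaves variation $N^{-b_i}$ in each group. At tolerance $N^{-u}$, at most $N^{(u-a_i)_+/2}$ of these groups need different policies. So there are $N^{m(u)}$ clusters of corners, and the corners confine each cluster to width $N^{b_1-u}$ in direction $1$. If (1) fails, dividing the cuts among the clusters beats a uniform grid. We show that this is the only obstacle to hardness, and that an algorithm can exploit it even when $f$ has no coordinate structure.

**Notation.** $B$ is the Euclidean unit ball of $\mathbb R^n$. A symmetric convex body $M$ has polar $M^\circ$ and norm $\|\cdot\|_M$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ never depend on $N$, the MDP or the user. We abbreviate $\gamma=\gamma(k,r)$.

## 3 Limits of Learning from Batched Comparisons

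We build hard instances one round at a time. All proofs appear in the appendix. In this section $L=N\log^2N$ and $I=[-\frac12,\frac12]^n$.

### 3.1 Placing Cubes That Hyperplanes Miss

For a step $a\to b$, put $Q(z)=\sum_iL^{-a_i}z_i^2$ and $|z|_b=\sum_iL^{-b_i}|z_i|$.

**Lemma 1.** *Fix an admissible step $a\to b$ and $\tau>0$. There is a constant $\kappa\in(0,1)$ such that the following holds for large $L$, with $\rho=\kappa/L$ and $\theta=\kappa L^{-\tau}$. There is a nonempty finite family of disjoint cubes $p+\rho I\subset I$, $p\in X$, such that:*

1. *every hyperplane meets an $O(\log L/L)$ fraction of the cubes;*
2. *for distinct $p,p'\in X$ and all $x\in p+\rho I$,*
$$Q(x-p')-Q(x-p)\ge\theta\,(|x-p|_b+|x-p'|_b).$$

The cubes are the leaves of a random hierarchy of boxes. Condition (1) ensures that, at every level, no single box contributes more than $O(1/L)$ to the mass of a slab of width $O(1/L)$. This gives the first property. The second lets us put a smaller hard instance in every cube while preserving convexity.

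### 3.2 Adding a Round

An *$a$-instance* is a pair $(f,\nu)$. Here $f$ is a maximum of finitely many affine functions whose slopes $q$ satisfy $|q_i|\le L^{-a_i}$, with $f(0)=0$, and $\nu$ is a finitely supported distribution on $I$.

A *$j$-round strategy* is deterministic. In each round it chooses $2N$ affine functions and learns their signs at a hidden point $x\sim\nu$. It then outputs an affine function $\ell$ with $\ell\le f$ on $I$. The instance is *$(j,\xi)$-hard* if every such strategy has $\mathbb E[f(x)-\ell(x)]\ge\xi$.

**Lemma 2.** *In the setting of Lemma 1, for large $N$, a $(j,\xi)$-hard $b$-instance yields a $(j+1,\theta\rho\xi/4)$-hard $a$-instance.*

Applying Lemma 2 backwards along an optimal chain gives the lower bound.

**Theorem 1.** *Fix $k\ge2$, $r\ge1$ and $\delta>0$. For all large $N$ there are an MDP with one state and horizon one, and a distribution over users with $\|w^*\|_2\asymp v^*\asymp1$, with the following property. For every $\epsilon\ge0$, every randomized $(r,N)$-algorithm has expected loss at least $N^{-\gamma(k,r)-\delta}$.*

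## 4 Learning at the Optimal Rate

We now show that the exponent in Theorem 1 is exact. In this section $L=N/\log^2N$ and $\sigma=2kN^{-\gamma-r}$, and we assume $\epsilon\le v^*N^{-\gamma-r}$.

### 4.1 From Comparisons to Cuts

**Lemma 3.** *From the MDP one can construct finitely many policies $\pi$ and affine functions $\ell_\pi$ on $\mathbb R^n$ with slopes in $2\sqrt n\,B$. With $f=\max_\pi\ell_\pi$, every user has a point $x^*\in B$ such that:*

1. *the loss of $\pi$ is at most $k\,(f(x^*)-\ell_\pi(x^*))$;*
2. *for any affine $\phi$ with unit slope, at most one comparison yields a true statement of the form $\phi(x^*)\ge-\sigma$ or $\phi(x^*)\le\sigma$.*

We call the functions $\ell_\pi$ *pieces* and such a query a *cut*. A point is *consistent* if it satisfies all statements obtained so far.

### 4.2 Dividing the Budget

The algorithm changes coordinates and discards pieces between rounds. It maintains that $x^*\in B$, that a piece optimal at $x^*$ survives, and that all surviving slopes lie in $\operatorname{diag}(g)B$, where $g_1\ge\dots\ge g_n>0$.

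Let $f$ be the maximum of the surviving pieces. For a tolerance $h>0$ define the symmetric convex body

$$M_h(x)=\{z:\ f(x+z)+f(x-z)-2f(x)+h|z|^2\le h\}.$$

A piece optimal at $x$ is within $h$ of optimal on $x+M_h(x)$. By John's theorem, there is a matrix $\Gamma_h=\Gamma_h(x)$ with $hM_h^\circ\subset\Gamma_hB\subset\sqrt n\,hM_h^\circ$. Let $\lambda_1(h)\ge\dots\ge\lambda_n(h)$ be its singular values, and put $\bar g_i=\max\{g_i,h\}$.

**Lemma 4.** *Fix $h$. Suppose that each body $M_h(p)/L$, $p\in B$, contains a ball of radius $C\sigma$ in the original coordinates, for a large constant $C$. Then there is a function $\beta_h:B\to(0,L]$ with*

$$\beta_h(x)\gtrsim L\prod_{i=1}^n\max\Big\{\frac{\lambda_i(h)}{\bar g_i},\sqrt{\frac h{\bar g_i}}\Big\},\tag{2}$$

*and a batch of $O(L)$ cuts after which every consistent $x\in B$ with $\beta_h(x)\ge1$ satisfies $x^*-x\in M_h(x)/(2\beta_h(x))$.*

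### 4.3 The Personalized Policy

Let $h_0=L^{-\gamma}$ and $\mathcal H=\{2^ih_0:i=0,1,\dots\}\cap(0,1]$.

**Algorithm 1.** Start from Lemma 3 with all $g_i=2\sqrt n$. In each round:

1. Ask the cuts of Lemma 4 for all $h\in\mathcal H$. In the same batch, ask a grid of $O(L)$ cuts ensuring $x^*-x\in B/L$ for every consistent $x\in B$.
2. Choose a consistent $x\in B$ and a piece $\ell$ optimal at $x$, with slope $q$. Set
$$P=\frac BL\ \cap\bigcap_{h\in\mathcal H:\ \beta_h(x)\ge1}\frac{M_h(x)}{2\beta_h(x)}.$$
Let $h^*$ be the least $h\in\mathcal H$ with $P\subset M_h(x)/2$.
3. If $h^*=h_0$ or this is round $r$, output the policy of $\ell$.
4. Discard the pieces with slope outside $q+2h^*M_{h^*}(x)^\circ$, and subtract $\ell$ from the rest.
5. Choose $W$ with $P\subset WB\subset\sqrt nP$, and use $z\mapsto x+Wz$ as new coordinates. Replace $g$ by the singular values $g'$ of $2W^\top\Gamma_{h^*}$, and rotate so that the slopes lie in $\operatorname{diag}(g')B$.

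For large $N$, each round uses $O(L\log L)\le N$ comparisons. For the analysis we also define $g'$ in round $r$.

**Lemma 5.** *For large $N$, the algorithm is well defined and the policy chosen in step 2 has loss at most $kh^*$. In a round with $h^*>h_0$,*

$$g_1'\asymp h^*,\qquad g_n'\gtrsim g_1'/L,\qquad g_i'\lesssim g_i/L\quad(1\le i\le n),\tag{3}$$

*and for every $h\in\mathcal H$ with $h\ge h^*$,*

$$g_1'\lesssim\frac hL\prod_{i=1}^n\min\Big\{\frac{g_i}{Lg_i'},\sqrt{\frac{\bar g_i}h}\Big\}.\tag{4}$$

After taking logarithms to base $L$, inequality (4) becomes condition (1). In the limit, every run therefore traces an admissible chain.

**Theorem 2.** *Fix $k\ge2$, $r\ge1$ and $\delta>0$. For all large $N$, Algorithm 1 is a deterministic $(r,N)$-algorithm with loss at most $N^{-\gamma(k,r)+\delta}$ on every MDP and every user with $\epsilon\le v^*N^{-\gamma(k,r)-r}$.*

Since $\gamma\ge r$, the two theorems give the following.

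**Corollary 1.** *Fix $k$, $r$ and $\delta>0$, and consider users with $\epsilon\le v^*\eta^{2+\delta}$. As $\eta\to0$, the number of comparisons needed to guarantee expected loss $\eta$ in $r$ rounds is $\eta^{-1/\gamma(k,r)+o(1)}$.*

When $v^*\asymp1$, this range includes the accuracy $\eta\asymp\epsilon^{1/3}$ of Shao et al.

## 5 Discussion

We have determined the exponent of the tradeoff between rounds, comparisons and loss for every fixed number of objectives. Proposition 1 also gives it a simple form in terms of rounds. With precise feedback and large batches of size $N$, loss $N^{-t}$ requires at least $(1-1/k)t$ rounds, and $\lceil(1-1/k)t\rceil+1$ rounds suffice. Estimating the preference vector to that accuracy takes about $t$ rounds. Aiming at the decision thus saves a $1/k$ fraction of the rounds, although counting alone would allow a saving of one half.

Our results leave the factor $N^{o(1)}$ undetermined and do not cover $k$ growing with $N$. The hard MDPs have $N^{r+o(1)}$ actions. We claim no running time bound for Algorithm 1, and its queries mix up to $k$ basis policies with "do nothing", whereas those of Shao et al. mix only one. We do not know whether the rate survives that restriction, or whether the condition on $\epsilon$ can be relaxed to $\epsilon\le v^*N^{-\gamma}$.

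## References

- A. Agarwal, S. Agarwal, S. Assadi, S. Khanna. Learning with limited rounds of adaptivity. COLT, 2017.
- A. Agarwal, R. Ghuge, V. Nagarajan. Batched dueling bandits. ICML, 2022.
- S. Arya, G. da Fonseca, D. Mount. Polytope approximation and the Mahler volume. SODA, 2012.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- I. Bárány, D. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 1988.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- E. Bıyık, D. Sadigh. Batch active preference-based learning of reward functions. CoRL, 2018.
- E. Bronshtein, L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 1975.
- R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
- G. Ewald, D. Larman, C. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, 1970.
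- L. Ge, B. Juba, Y. Vorobeychik. Learning linear utility functions from pairwise comparison queries. arXiv:2405.02612, 2024.
- G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.
- R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.
- H. Shao, L. Cohen, A. Blum, Y. Mansour, A. Saha, M. Walter. Eliciting user preferences for personalized multi-objective decision making through comparative feedback. NeurIPS, 2023.
- P. Shmerkin, V. Suomala. Spatially independent martingales, intersections, and applications. *Mem. AMS*, 2018.
- L. Valiant. Parallelism in comparison problems. *SIAM J. Comput.*, 1975.
- P. Vayanos, Y. Ye, D. McElfresh, J. Dickerson, E. Rice. Robust active preference elicitation. arXiv:2003.01899, 2020.
- I. Zilberstein, I. Anagnostides, Z. Sollie, A. Kilic, T. Sandholm. Preference elicitation for policy optimization and application to aligning heart transplantation with human values. arXiv:2608.28620, 2026.

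## A Related Work

**Eliciting linear utilities.** The model, and the use of basis policies scaled by "do nothing", are due to Shao et al. (2023). Ge et al. (2024) estimate a linear utility to accuracy $\eta$ with $O(k\log(k/\eta))$ adaptive comparisons. Zilberstein et al. (2026) give further adaptive algorithms and an $\Omega(k\log(1/\eta))$ packing bound. These bounds do not restrict the number of rounds.

**Limited adaptivity.** Valiant (1975) and Agarwal et al. (2017, 2022) study rounds of comparisons among items with no linear structure. Bıyık and Sadigh (2018) and Vayanos et al. (2020) give methods for choosing a batch of preference queries. Our concern is the best rate that any such method can guarantee.

**Tools.** The bodies $M_h$ are regularized Macbeath regions of the epigraph of $f$. Covering by a maximal disjoint family of such regions is classical (Ewald et al., 1970; Bárány and Larman, 1988), and Arya et al. (2012) count regions through primal and polar volumes. The sum of a slope and a position in Appendix F follows Minty's (1962) parametrization of monotone maps. Lemma 3 uses a barycentric spanner (Awerbuch and Kleinberg, 2008). The slab estimate in Lemma 1 is a finite version of the martingale method for random fractals of Shmerkin and Suomala (2018).

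## B Proof of Proposition 1

The step $s\mathbf 1\to(s+1/n)\mathbf 1$ is admissible. With $v=u-s$, condition (1) reads $\min\{1,nv_+/2\}\ge v-1/n$ for $v\le1+1/n$, which holds for every $n\ge1$. Hence $\gamma\le r+r/n=kr/(k-1)$.

It suffices to check (1) at $b_1+1$ and at those breakpoints $a_i$ and $2b_i-a_i$ that lie below it. Splitting into cases by the order of these points shows that the admissible chains form a finite union of rational polyhedra. Those with $a_1^{(r)}\le r/n$ form a compact set, so the minimum is attained and rational.

**Part 1.** Taking $u=b_1+1$ in (1) gives

$$\sum_i(b_i-a_i)\ge1,\qquad b_1-a_1+\tfrac12\sum_{i\ge2}(b_1+1-a_i)\ge1.\tag{5}$$

By the first inequality, $\sum_ia_i^{(j)}\ge j$. The second rearranges to $kb_1\ge\sum_ia_i+a_1+4-k$. So $t_j=j+a_1^{(j)}$ satisfies

$$t_j\ge j-1+\frac{t_{j-1}+4}{k},\qquad t_0=0.$$

The claimed lower bound solves this recurrence with equality.

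**Part 2.** Let $n\le3$ and let $a=(s,p,\dots,p)$ be a profile. Choose $s'\in[s,s+1]$ with
$$s'-s+\tfrac{n-1}2(s'+1-p)=1.$$
This is possible because the left side is at most $1$ at $s'=s$ and at least $1$ at $s'=s+1$. Put $p'=(p+s'+1)/2$. Then $b=(s',p',\dots,p')$ is a profile, $b\ge a$, and both parts of (5) are equalities.

For $u\le2s'-s$, the first term of $m(u)$ is $(u-s)_+/2\ge u-s'$. For $2s'-s\le u\le s'+1$,
$$m(u)-(u-s')=2s'-s+\tfrac{n-1}2(u-p)_+-u.$$
This is nonincreasing in $u$ and vanishes at $u=s'+1$. So the step is admissible, and iterating it gives equality in the recurrence.

**Part 3.** If $n\ge2r+1$, raise the last two zero coordinates to $1/2$ at each step. Then $b_1=0$ and $m(u)=u$ on $[0,1]$. Conversely, if $b_1=0$, then (1) for small $u>0$ forces at least two indices with $a_i=0<b_i$. A chain with $a_1^{(r)}=0$ therefore needs $n\ge2r+1$.

**Part 4.** Direct substitution shows that $0\to(0,0,\frac12,\frac12)\to(\frac18,\frac98,\frac98,\frac98)$ is admissible. For any admissible $0\to a\to b$, the first step at $u=a_1+1$ gives $\frac32a_1+a_2+a_3\ge\frac12$. The second at $u=a_3$ gives $b_1-a_1+\frac12(a_3-a_2)\ge a_3-b_1$. Hence $4b_1\ge2a_1+a_2+a_3\ge\frac12$. ∎

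## C Proof of Lemma 1

Let $m_i(u)$ be the $i$-th term of (1), and let $\omega_i(u)=(u-a_i)_+-m_i(u)$. The function $m$ is continuous and nondecreasing, with $m(0)=0$ and $m(b_1+1)\ge1$. Let $u^*$ be the least solution of $m(u)=1$. For $0\le u\le u^*$,

$$\omega_i(u)=\max\{m_i(u),u-b_i\}\le m(u)\le1,\qquad \omega_i(u)-m_i(u)=(u+a_i-2b_i)_+.\tag{6}$$

The identities follow from the two cases of the minimum, and $\omega_i\le m$ uses (1). Also $u^*-a_1\le\omega_1(u^*)+m_1(u^*)\le2$.

**Construction.** Let $J=\lceil u^*/\tau\rceil$, $u_j=ju^*/J$ and $\kappa=36^{-J}/(3n)$. Define

$$s_{j,i}=6^{-j}L^{-\omega_i(u_j)}\quad(0\le j\le J),\qquad d_{j,i}=\big\lceil L^{m_i(u_j)-m_i(u_{j-1})}\big\rceil\quad(1\le j\le J),$$

and set $s_{J+1,i}=\rho$ and $d_{J+1,i}=1$. By (6), $\omega_i-m_i$ is nondecreasing and $\omega_i\le1$. Hence $s_{j,i}\le s_{j-1,i}/(3d_{j,i})$ for $1\le j\le J+1$.

Boxes of level $j$ are axis-parallel with sides $s_{j,i}$, and $I$ is the only box of level $0$. To form level $j$, divide each box of level $j-1$ into congruent *slots*, using $d_{j,i}$ equal parts in direction $i$. Put one box in each slot. Its center is chosen independently and uniformly from the concentric copy of the slot scaled by $1/3$. The box then lies in the concentric copy scaled by $2/3$.

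The cubes of the lemma are the boxes of level $J+1$. Level $j\le J$ has between $L^{m(u_j)}$ and $2^{nj}L^{m(u_j)}$ boxes, so $L\le|X|\lesssim L$.

**Property 1.** Let $\mu_j$ be the uniform probability measure on the union of the boxes of level $j$. Fix a slab $S$ of width $4/L$. Some coordinate of its unit normal has absolute value at least $n^{-1/2}$. So $S$ contains at most a $4\sqrt n/(L\min_is_{j,i})$ fraction of any box of level $j$. In particular $\mu_0(S)\lesssim1/L$.

Condition on the levels up to $j-1$. Then $\mu_j(S)$ is a sum of independent nonnegative terms, one per slot. For $j\le J$, (6) bounds each term by
$$O\big(L^{-m(u_j)-1+\max_i\omega_i(u_j)}\big)=O(1/L).$$
For $j=J+1$, each term is at most $1/|X|\le1/L$.

A uniform point of a randomly placed box lies in its slot and has density at most $3^n$ divided by the volume of the slot. So the conditional mean of $\mu_j(S)$ is at most $3^n\mu_{j-1}(S)$.

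A sum $Z$ of independent variables in $[0,K]$ satisfies $\mathbb Ee^{Z/K}\le e^{2\mathbb EZ/K}$, and hence $\Pr[Z>2\mathbb EZ+Kt]\le e^{-t}$. Applying this at each of the $J+1$ levels shows that, for any constant $C$, we have $\mu_{J+1}(S)=O(\log L/L)$ with probability at least $1-L^{-C}$.

By discretizing normals and offsets, choose $L^{O(1)}$ slabs of width $4/L$ such that, for every hyperplane, one of them contains all points of $I$ within distance $1/L$ of it. By a union bound, some outcome satisfies the estimate for all these slabs. A cube met by a hyperplane lies within distance $\sqrt n\rho\le1/L$ of it, which proves property 1.

**Property 2.** Let $j$ be the first level at which the cubes of $p$ and $p'$ lie in different boxes, so $1\le j\le J$. Their slots differ in some direction $i$ with $d_{j,i}\ge2$. Then $m_i(u_j)>m_i(u_{j-1})$, which implies $\omega_i(u_{j-1})=m_i(u_{j-1})$ and $m_i(u_j)\le(u_j-a_i)/2$. Therefore

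$$|x_i-p'_i|\ge\frac{s_{j-1,i}}{3d_{j,i}}\ge6^{-j}L^{-m_i(u_j)},\qquad Q(x-p')\ge36^{-J}L^{-u_j}=3n\kappa L^{-u_j}.$$

Since $u_j\le a_1+2$, we have $Q(x-p)\le n\kappa^2L^{-a_1-2}\le n\kappa L^{-u_j}$. Finally, $x$, $p$ and $p'$ lie in one box of level $j-1$, whose $i$-th side is at most $L^{b_i-u_{j-1}}$ by (6). So
$$\theta(|x-p|_b+|x-p'|_b)\le2n\theta L^{-u_{j-1}}\le2n\kappa L^{-u_j}.$$
The three estimates give property 2. ∎

## D Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* Let $(f',\nu')$ be the $b$-instance. For $p\in X$ put

$$f_p(x)=Q(x)-Q(x-p)+\theta\rho\,f'\Big(\frac{x-p}\rho\Big),\qquad \tilde f=\max_{p\in X}f_p,\qquad f=\frac{\tilde f-\tilde f(0)}2.$$

The function $Q(x)-Q(x-p)$ is affine in $x$, with $i$-th slope $2L^{-a_i}p_i$. So the $i$-th slope of every piece of $\tilde f$ has absolute value at most $L^{-a_i}+\theta L^{-b_i}\le2L^{-a_i}$. Let $\nu$ be the law of $p+\rho z$, where $p$ is uniform in $X$ and $z\sim\nu'$ is independent. Then $(f,\nu)$ is an $a$-instance.

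Since $|f'(z)|\le|z|_b$, property 2 gives $\tilde f=f_p$ on $p+\rho I$. Thus

$$f(p+\rho z)=\tfrac{\theta\rho}2f'(z)+(\text{an affine function of }z)\qquad(z\in I).\tag{7}$$

Consider a $(j+1)$-round strategy. Its first round uses at most $2N$ hyperplanes, which together meet an $O(N\log L/L)\le\frac12$ fraction of the cubes. Condition on a cube that they miss. The first answers are constant on it, so $z$ still has law $\nu'$. By (7), the remaining queries and the output define a $j$-round strategy for $(f',\nu')$. The conditional expected gap is therefore at least $\theta\rho\xi/2$. Averaging over the cubes proves the lemma. ∎

*Proof of Theorem 1.* Take an optimal chain and let $\tau=\delta/(2r)$. Consider the function $L^{-a_1^{(r)}}|x_1|$ with the uniform distribution on $\pm e_1/2$. This $a^{(r)}$-instance is $(0,\frac12L^{-a_1^{(r)}})$-hard, because every affine minorant has mean $\ell(0)\le0$. Applying Lemma 2 $r$ times gives an $(r,\xi)$-hard $0$-instance $(f,\nu)$ with $\xi\gtrsim L^{-\gamma-\delta/2}$ and $O(L^r)$ pieces.

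For $x\in I$ define the user
$$w(x)=\Big(1+x_1,\ \dots,\ 1+x_n,\ n-\sum_ix_i\Big)\in\mathbb R^k_+.$$
The coordinates of $w(x)$ sum to $2n$ and form a basis of the affine functions of $x$.

Keep only the pieces $\ell$ that attain $f$ somewhere on $I$. They have slopes in $[-1,1]^n$ and $|\ell(0)|\le n$. So $\ell(x)=\langle w(x),R_\ell\rangle$ for a vector $R_\ell$ bounded in terms of $k$ alone. Choose $c=c(k)>0$ so that every $\frac12\mathbf 1+cR_\ell$ lies in $[\frac14,\frac34]^k$. The MDP has one action with this reward for each $\ell$, together with "do nothing". User $w(x)$ then has $v^*=n+cf(x)\in[n/2,3n/2]$.

The answer to a comparison is determined by the signs of the two affine functions $\langle w(x),V^\pi-V^{\pi'}\rangle\pm\epsilon$. For any output $\pi$, the function $(\langle w(x),V^\pi\rangle-n)/c$ is an affine minorant of $f$ on $I$. A deterministic $(r,N)$-algorithm thus gives an $r$-round strategy, and its expected loss is at least $2c\xi/(3n)\ge N^{-\gamma-\delta}$ for large $N$. For a randomized algorithm, condition on its random choices. ∎

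## E Proof of Lemma 3

Take one policy for each vertex of the value polytope. Let $d\le k$ be the dimension of the linear span of the vertices, and choose vertices $V_1,\dots,V_d$ of maximum absolute determinant in that span. By Cramer's rule, every vertex is $V^\pi=\sum_iz_iV_i$ with $|z_i|\le1$. Define $\ell_\pi(x)=z_d+\sum_{i<d}(z_i-z_d)x_i$, whose slope lies in $2\sqrt nB$.

Let $v_i=\langle w^*,V_i\rangle\ge0$ and $U=\sum_iv_i$, so that $v^*\le U\le kv^*$. Put $x^*=(v_1,\dots,v_{d-1},0,\dots,0)/U$. This point lies in the simplex $\Delta\subset B$ with vertices $e_1,\dots,e_{d-1},0$. We have $\ell_\pi(x^*)=\langle w^*,V^\pi\rangle/U$, which gives part 1.

If $\phi$ has no zero on $\Delta$, its sign at $x^*$ is known. Otherwise its values $c_1,\dots,c_d$ at the vertices of $\Delta$ satisfy $|c_i|\le\sqrt2$, and $\phi(x^*)=\sum_ic_iv_i/U$. Compare the two lotteries that put weights $(c_i)_+/(2k)$ and $(-c_i)_+/(2k)$ on $V_i$, with the remaining weight on "do nothing". Their personalized values differ by $U\phi(x^*)/(2k)$. The answer either reveals the sign of $\phi(x^*)$ or shows that $|\phi(x^*)|\le2k\epsilon/U\le\sigma$. ∎

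**Grids.** We will use the following consequence. Fix constants $C_1,c_1>0$. Let $M$ be a symmetric convex body, $p$ a point and $\beta\ge1$. Suppose $M/\beta$ contains a ball, in the original coordinates, whose radius is a large enough multiple of $\sigma$. Then $O(\beta)$ cuts ensure that

$$\text{every consistent }x\in p+C_1M\text{ satisfies }x^*-x\in(c_1/\beta)M.\tag{8}$$

To see this, take coordinates in which $B\subset M\subset\sqrt nB$. In each coordinate, place cuts at spacing $s=c_1/(3\sqrt n\beta)$ across the range of $p+C_1M$, extended by $3s$ on both sides. Consecutive cuts are more than $\sigma$ apart in the original coordinates. If $x$ and $x^*$ differed by more than $3s$ in some coordinate, a cut would separate them at original distance more than $\sigma$ from each. They could not then both be consistent.

## F Proof of Lemma 4

We use three standard facts.

- If $T\subset\mathbb R^n$ is a convex body with centroid $y$, then $-(T-y)\subset n(T-y)$. Hence $T-T\subset k(T-y)$.
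- For a finite convex function $F$ with conjugate $F^*$, the set $\{y:F(x)+F^*(y)-\langle x,y\rangle\le h\}$ is compact and convex, with support function $z\mapsto\inf_{t>0}(F(x+tz)-F(x)+h)/t$ (Rockafellar, 1970, §23).
- Let $s_1\ge s_2\ge\cdots$ denote singular values. For square matrices $E,Z$ and any index set $\Lambda$, the Gelfand–Naimark inequality states that $\prod_{i\in\Lambda}s_i(EZ)\le\prod_{i\in\Lambda}s_i(E)\prod_{i\le|\Lambda|}s_i(Z)$ (Bhatia, 1997, Theorem III.4.5).

Let $A=\operatorname{diag}(\bar g_1,\dots,\bar g_n)$. The second difference $f(x+z)+f(x-z)-2f(x)$ is convex in $z$, vanishes at $0$, and lies in $[0,2|Az|]$. Also $|z|\le|Az|/h$. It follows that

$$\tfrac h3A^{-1}B\subset M_h\subset B,\qquad hM_h^\circ\subset3AB,\qquad M_{h'}\subset M_h\subset\tfrac h{h'}M_{h'}\quad(h'\le h).\tag{9}$$

Put $F=f+\frac h2|\cdot|^2$ and $D(p,y)=F(p)+F^*(y)-\langle p,y\rangle\ge0$. Then $M=M_h(x)$ is the set where the second difference of $F$ at $x$ is at most $h$. Every function $D(\cdot,y)$ has the same second differences as $F$.

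**Step 1: approximate slopes at $x$.** Let $T=\{y:D(x,y)\le h\}$. Let $q$ be a subgradient of $F$ at $x$, and put $\psi(z)=F(x+z)-F(x)-\langle q,z\rangle\ge0$. The support function of $T-q$ is $\chi(z)=\inf_{t>0}(\psi(tz)+h)/t\ge0$.

For $z\in\partial M$ we have $\psi(z)+\psi(-z)=h$, so $\chi(z)\le2h$. If $\psi(z)\ge h/2$, then considering $t\le1$ and $t\ge1$ separately gives $\chi(z)\ge h/2$. Hence $\chi(z)+\chi(-z)\ge h/2$ on $\partial M$, that is, $T-T\supset\frac h2M^\circ$. With $y_x$ the centroid of $T$,

$$y_x+\tfrac h{2k}M^\circ\subset T\subset q+2hM^\circ.$$

Every $y\in y_x+\frac h{4k}M^\circ$ therefore satisfies

$$D(x+z,y)\le3h\quad(z\in M),\qquad D(x+z,y)\ge\tfrac h{4k}\|z\|_M-h\quad(z\in\mathbb R^n).\tag{10}$$

The first bound follows from $D(x+z,y)+D(x-z,y)\le2D(x,y)+h$. For the second, each $v\in\frac h{4k}M^\circ$ has $y+v\in T$, so $F(x+z)\ge F(x)+\langle y+v,z\rangle-h$. Maximizing over $v$ gives the bound.

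**Step 2: the budget.** For $x\in B$ define

$$Y(x)=y_x+\tfrac h{4k}M^\circ+A\big(x+\tfrac12M\big),\qquad \beta_h(x)=L\,\frac{\operatorname{vol}Y(x)}{\operatorname{vol}(10AB)}.$$

We have $q\in2AB$, and $y_x-q\in6AB$ by (9). So $Y(x)\subset10AB$ and $\beta_h(x)\le L$.

To prove (2), put $Z=A^{-1/2}\Gamma_h$. Since $M\supset h\Gamma_h^{-\top}B$, the set $Y(x)$ contains a translate of a constant multiple of $A^{1/2}(ZB+hZ^{-\top}B)$. The ellipsoids $ZB$ and $Z^{-\top}B$ have the same axes. Thus, for every index set $\Lambda$,

$$\frac{\operatorname{vol}Y(x)}{\det A^{1/2}}\gtrsim\prod_i\max\Big\{s_i(Z),\frac h{s_i(Z)}\Big\}\ge h^{(n-|\Lambda|)/2}\prod_{i\le|\Lambda|}s_i(Z)\ge h^{(n-|\Lambda|)/2}\prod_{i\in\Lambda}\frac{\lambda_i(h)}{\sqrt{\bar g_i}}.$$

The last step applies Gelfand–Naimark to $\Gamma_h=A^{1/2}Z$. Dividing by $\det A^{1/2}$ and maximizing over $\Lambda$ gives (2).

**Step 3: intersecting sets have comparable regions.** Suppose $Y(x)$ meets $Y(x')$, and write $M'=M_h(x')$. Then $y+Ap=y'+Ap'$ for some $p\in x+M/2$ and $p'\in x'+M'/2$, where $y$ and $y'$ satisfy (10) at $x$ and $x'$ respectively. We have

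$$D(p',y)+D(p,y')-D(p,y)-D(p',y')=\langle p-p',y-y'\rangle=-\langle p-p',A(p-p')\rangle\le0.$$

Hence $D(p',y)\le6h$.

Let $z\in M'/2$. Since $0\le D(\cdot,y')\le3h$ on $x'+M'$, the second difference of $F$ at $p'$ in direction $z$ is at most $6h$. So $D(p'+z,y)\le2\cdot6h+6h=18h$. The second bound in (10) now gives $p'+M'/2\subset x+76kM$. In particular,

$$x'\in x+76kM,\qquad M'\subset152kM.$$

The same holds with $x$ and $x'$ exchanged. It follows that $\beta_h(x)\asymp\beta_h(x')$.

**Step 4: the cuts.** Among the points $p\in B$ with $\beta_h(p)\ge1$, take a maximal family whose sets $Y(p)$ are disjoint. Comparing volumes gives $\sum_p\beta_h(p)\le L$, so the family is finite. For each member, ask the grid (8) for $p+76kM_h(p)$, with $\beta=\beta_h(p)$ and a small constant $c_1$. This takes $O(L)$ cuts in total.

Let $x\in B$ be consistent with $\beta_h(x)\ge1$. By maximality, $Y(x)$ meets $Y(p)$ for some member $p$. Step 3 and (8) give
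$$x^*-x\in\frac{c_1M_h(p)}{\beta_h(p)}\subset\frac{M_h(x)}{2\beta_h(x)}.\qquad∎$$

## G Proofs of Lemma 5 and Theorem 2

*Proof of Lemma 5.* In addition to the invariants of Section 4.2, we show by induction that at the start of round $j+1$,

$$h_0\lesssim g_1\lesssim L^{-j},\qquad g_n\gtrsim g_1/L,\tag{11}$$

and that the current unit ball contains an original ball of radius $\gtrsim g_1L^{-j}$. All of this holds for $j=0$.

*The cuts are available.* By (9), $M_h\supset\frac13\min\{1,h/g_1\}B$. So $B/L$ and all bodies $M_h/L$ with $h\in\mathcal H$ contain original balls of radius $\gtrsim h_0L^{-j-1}\ge L^{-\gamma-r}$. Since $L^{-\gamma-r}/\sigma\to\infty$, Lemma 4 and (8) apply. Hence $x^*\in x+P$.

The same inclusion gives $P\subset B/L\subset M_h/2$ whenever $h\ge6g_1/L$. Thus $h^*$ exists, and either $h^*=h_0$ or $h^*\le12g_1/L$.

*The output and the update are valid.* Write $M=M_{h^*}(x)$. The function $f-\ell$ is nonnegative and vanishes at $x$, so it is at most $h^*$ on $x+M$. Lemma 3 then bounds the loss by $kh^*$. If a piece $\ell'$ with slope $q'$ is optimal at $x^*\in x+M/2$, then for all $z\in M$,

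$$\tfrac12\langle q'-q,z\rangle=(\ell'-\ell)(x^*+z/2)-(\ell'-\ell)(x^*)\le h^*.$$

So $\ell'$ survives step 4. After step 5, the user lies in the unit ball and all slopes lie in $\operatorname{diag}(g')B$.

*Proof of (3).* Assume $h^*>h_0$. Any $h\in\mathcal H$ with $\beta_h(x)\ge1$ has $P\subset M_h/2$, so $h\ge h^*$ and $M_h\supset M$. Since $\beta_h\le L$ and $M\subset B$,

$$M/(2L)\subset P\subset M/2.\tag{12}$$

Moreover $P\not\subset M/4$, since otherwise (9) would give $P\subset M_{h^*/2}/2$, against the minimality of $h^*$. We have $|\Gamma_{h^*}^\top z|\asymp h^*\|z\|_M$ for all $z$. Therefore
$$g_1'\asymp h^*\max_{z\in P}\|z\|_M\asymp h^*,\qquad g_n'\gtrsim h^*/L.$$

For $h\ge h^*$, (9) gives $h^*M^\circ\subset hM_h^\circ$. Inclusion of ellipsoids orders their semi-axes, and $\|W\|\le\sqrt n/L$. Hence

$$g_i'\lesssim\lambda_i(h^*)/L\lesssim\lambda_i(h)/L.\tag{13}$$

Since $h^*\lesssim g_1/L\lesssim g_n$, (9) also gives $\lambda_i(h^*)\lesssim g_i$. This proves (3), and with it (11) for the next round. By (12), $P$ contains a current ball of radius $\gtrsim h^*/(g_1L)$. It therefore contains an original ball of radius $\gtrsim g_1'L^{-j-1}$, which completes the induction.

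*Proof of (4).* For $h\in\mathcal H$ with $h\ge h^*$,

$$g_1'\lesssim h^*\max_{z\in P}\|z\|_M\le h\max_{z\in P}\|z\|_{M_h}\le\frac h{\max\{1,\beta_h(x)\}}\le\frac h{\beta_h(x)}.$$

Inserting (2) and (13) gives (4) with $\bar g_i/(Lg_i')$ in place of $g_i/(Lg_i')$. The two factors differ only when $g_i<h$. In that case both minima are $\asymp1$, because $\sqrt{\bar g_i/h}=1$ and $g_i/(Lg_i')\gtrsim1$. ∎

*Proof of Theorem 2.* Suppose the theorem fails. Then there is a sequence of runs, with $N\to\infty$ and arbitrary MDPs and users, whose losses exceed $N^{-\gamma+\delta}$. A run that reaches $h^*=h_0$ has loss at most $kL^{-\gamma}$. So all but finitely many of these runs have $h^*>h_0$ in all $r$ rounds.

Let $g^{(j)}$ be the vector $g$ after $j$ rounds. By (3) and (11), the numbers $-j-\log_Lg_i^{(j)}$ are bounded. Pass to a subsequence along which they converge to limits $a_i^{(j)}$. Then $a^{(0)}=0$, and (3) shows that the $a^{(j)}$ are profiles and are coordinatewise nondecreasing in $j$.

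Fix $j<r$ and write $a=a^{(j)}$ and $b=a^{(j+1)}$. Let $b_1<u<b_1+1$. In round $j+1$ we have $h^*=L^{-j-1-b_1+o(1)}$. So for large $N$ there is $h\in\mathcal H$ with $h\asymp L^{-j-u}$ and $h\ge h^*$. Taking logarithms in (4) and passing to the limit gives

$$-j-1-b_1\le-j-u-1+\sum_i\min\Big\{b_i-a_i,\frac{(u-a_i)_+}2\Big\}.$$

This is (1). It extends to $u=b_1+1$ by continuity and is trivial for $u\le b_1$. The chain is therefore admissible, so $r+a_1^{(r)}\ge\gamma$.

By Lemma 5, the loss along the subsequence is at most
$$kh^*\lesssim g_1^{(r)}=L^{-r-a_1^{(r)}+o(1)}\le N^{-\gamma+o(1)},$$
a contradiction. ∎
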